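# The metric freight allocation problem with minimum quantity commitments and carrier quantity limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shipper must allocate freight so that each selected carrier receives its minimum quantity commitment and no carrier takes more than a prescribed share of any lane. For metric prices, we give deterministic polynomial-time approximation algorithms that satisfy both requirements exactly. If all lanes have the same share limit, the ratio is an absolute constant. If the limits differ and no lane needs more than $R$ carriers, the ratio is $O(R^{10})$. The same bounds hold for fault-tolerant facility location with arbitrary lower bounds. Removing the dependence on $R$ would give a constant-factor approximation for capacitated $k$-median. Adding a lane cost balancing constraint excludes every constant ratio unless P = NP. Quantity limits on alliances are not treated.

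## 1. Introduction

Annual ocean freight contracts impose two opposing requirements on a shipper. A carrier signs only if it is promised a total volume, its minimum quantity commitment (MQC), and this favors few carriers. The shipper protects itself against service failures by limiting each carrier's share of each lane, and this favors many.

Lim, Qin and Xu (2012) modeled both requirements for the buying office of a large retailer, together with limits on alliances and a lane cost balancing constraint. They showed that even feasibility is NP-hard for the full model, and that it is polynomial when only the MQCs and carrier limits remain. Their solution method, tabu search, has no performance guarantee.

This paper asks whether the two basic requirements can be met at a provably low cost. Some assumption on prices is necessary, since with prices 0 and 1 and commitments of 3, an allocation of zero cost encodes an exact cover by 3-sets. We assume metric prices, as Lim, Wang and Xu (2006) did in their analysis of MQCs alone.

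Under this assumption the answer is yes. We obtain an absolute constant ratio when all lanes have a common share limit, however small it is. For lane-dependent limits, the ratio depends only on the largest number $R$ of carriers that a lane needs. This number is 5 in the generated instances of Lim et al. (2012). Commitments and fixed selection costs may be arbitrary. Two reductions then show what obstructs extending the result to unrestricted limits or to lane cost balancing.

Section 2 reviews earlier work, and Section 3 states the model and the results. Section 4 develops the method, and Section 5 derives the two guarantees. Section 6 concludes.

## 2. Related works

Without carrier limits, our model is the transportation problem with MQC. Lim et al. (2006) gave a greedy algorithm for its metric case, with a ratio that depends on the size of the commitment. The same problem is known as lower-bounded facility location. Guha et al. (2000) and Karger and Minkoff (2000) approximated it while violating the lower bounds. Svitkina (2010) obtained a constant ratio without violation for equal bounds, and Ahmadian and Swamy (2012) improved it. The closest result to ours is that of Li (2019), who obtained a constant ratio for arbitrary bounds. This is our case $R=1$.

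Without commitments, the model is fault-tolerant facility location (Jain and Vazirani, 2004), for which constant ratios are known (Guha et al., 2003; Byrka et al., 2010). We know of no earlier constant ratio for the two requirements together, even when every lane needs exactly two carriers. The algorithms for $R=1$ pass the freight of a dropped carrier to a neighbor, which a share limit can forbid.

We borrow the following ideas.

- Treating the release of a commitment as a capacitated facility is due to Svitkina (2010). Li (2019) added geometrically priced options.
- The consolidation of demand follows Charikar et al. (2002).
- Small single-linkage clusters with local subproblems are used for capacitated $k$-median by Demirci and Li (2016) and Dai and Li (2026).
- Lemma 3 adapts the residual-flow and round-or-cut argument of An et al. (2017). Like theirs, it ends with a rounding result of Abrams et al. (2002).

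The new ingredients are a decomposition of the carrier limits into layers (Lemma 2), a way to keep enough carriers without losing supply (Lemma 4), and local selections that are best for all layers at once (Lemma 5).

## 3. Problem description and formulation

There are $m$ carriers $i\in I$ and $n$ lanes $j\in J$. Carrier $i$ has commitment $b_i\ge0$ and selection cost $f_i\ge0$. Lane $j$ has demand $d_j>0$ and share limit $q_j\in(0,1]$. Put
$$u_j=q_jd_j,\qquad r_j=1/q_j,\qquad R=\max_j\lceil r_j\rceil .$$
All data are rational. Prices are *metric*: $p_{ij}=p(i,j)$ for a metric $p$ on $I\cup J$, with zero distances allowed. The model is

$$\text{FAP}\qquad z^*=\min\ \sum_i f_iy_i+\sum_{i,j}p_{ij}x_{ij}\tag{1}$$
$$\text{s.t.}\quad\sum_i x_{ij}=d_j\quad\forall j,\qquad \sum_jx_{ij}\ge b_iy_i\quad\forall i,\tag{2}$$
$$0\le x_{ij}\le u_jy_i,\quad y_i\in\{0,1\}\quad\forall i,j.\tag{3}$$

We assume that the instance is feasible, so $R\le m$. Feasibility can be tested in polynomial time (Lim et al., 2012, Theorem 2).

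**Theorem 1.** *If all $q_j$ are equal, metric FAP has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.*

**Proof.** See Section 5.1. □

**Theorem 2.** *Metric FAP has a deterministic $O(R^{10})$-approximation algorithm whose running time is polynomial in the input size.*

**Proof.** See Section 5.2. □

For fixed $y$, the model is a network flow problem. If $u_j=1$ and all $r_j$ and $b_i$ are integers, the allocation can therefore be made integral. Thus both theorems apply to facility location in which client $j$ needs $r_j$ distinct facilities and an open facility $i$ needs $b_i$ distinct clients.

In capacitated $k$-median, one opens at most $k$ facilities, each with its own capacity, and assigns unit clients to them at minimum metric cost. The best published polynomial-time ratio is $O(\log k)$ (Adamczyk et al., 2019; see Dai and Li, 2026).

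**Theorem 3.** *Let $\rho$ be a constant. A $\rho$-approximation for metric FAP with $f=0$ and two distinct values of $q_j$ gives a $(\rho+1)$-approximation for capacitated $k$-median.*

**Proof.** See Appendix B. □

The lane cost balancing constraint with tolerance $\alpha$ is
$$\sum_ip_{ij}x_{ij}\le(1+\alpha)\,d_j\min\{p_{ij}:y_i=1\}\qquad\forall j.\tag{4}$$

**Theorem 4.** *Fix a rational $\alpha\ge0$. Unless P = NP, metric FAP with (4) has no constant-factor approximation, even for $R=2$ and $f=0$.*

**Proof.** See Appendix C. □

## 4. Solution methodology

We group carriers and lanes into small *hubs*. A larger budget lets a hub choose carriers with smaller commitments, or drop some carriers. We find budgets under which a fraction of the released volume already meets all remaining commitments. The reserve then lets us keep enough carriers near every lane.

### 4.1. Separating the two requirements

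For $S\subseteq I$, let $T(S)$ be the least freight cost when exactly $S$ is selected. Let $C(S)$ be the same cost with the commitments ignored. A *partial allocation* is a vector $x\ge 0$ on $S\times J$ with
$$x_{ij}\le u_j,\qquad\sum_ix_{ij}\le d_j,\qquad\sum_jx_{ij}\le b_i .$$
Let $G(S)$ be the least cost of a partial allocation that gives each $i\in S$ exactly $b_i$, and put $g_i=G(\{i\})$. Infeasible problems have value $\infty$.

**Lemma 1.** $T(S)\le C(S)+G(S)$.

**Proof.** Take solutions $x^C$ and $x^G$. On each lane, raise $x^G$ toward $\max(x^G,x^C)$ until its total is $d_j$. □

For $k=1,\dots,R$, *layer $k$* is the following relaxation of $G(S)$. Lanes with $r_j\le k$ lose the constraints $x_{ij}\le u_j$, and lanes with $r_j>k$ lose the constraint $\sum_ix_{ij}\le d_j$. Let $N_k(S)$ be its value.

**Lemma 2.**

(a) *If all $r_j$ are equal, then $G(S)\le N_R(S)+2\sum_{i\in S}g_i$.*

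(b) *If all $r_j$ are integers, then $G(S)\le2\sum_{k=1}^RN_k(S)$.*

**Proof.** By linear programming duality,
$$G(S)=\sup_{\pi\ge0}\Big(\sum_{i\in S}b_i\pi_i-\sum_jM_j\Big),$$
where $M_j$ is the maximum of $\sum_i(\pi_i-p_{ij})x_{ij}$ subject to $0\le x_{ij}\le u_j$ and $\sum_ix_{ij}\le d_j$.

Fix $\pi$. For a point $v$ and $k\le R$, let $\mu_k(v)$ be the $k$th largest of the numbers $(\pi_i-p(i,v))^+$, $i\in S$, or zero if $k>|S|$. Put $\mu_{R+1}=0$. Each $\mu_k$ is 1-Lipschitz. With $k=\lceil r_j\rceil$, filling lane $j$ greedily gives
$$M_j=d_j\mu_k(j)+u_j\sum_i\big(\pi_i-p_{ij}-\mu_k(j)\big)^+\ \ge\ d_j\mu_k(j)+u_j\sum_i\big(\pi_i-\mu_k(i)-2p_{ij}\big)^+.\tag{5}$$
We also use, for any real $\omega$ and $0\le x_{ij}\le u_j$,
$$\omega x_{ij}\le2p_{ij}x_{ij}+u_j(\omega-2p_{ij})^+.\tag{6}$$

(a) Summing $\mu_R(i)\le\mu_R(j)+p_{ij}$ over an optimal solution of layer $R$ gives
$$\sum_ib_i\mu_R(i)\le N_R(S)+\sum_jd_j\mu_R(j).$$
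Applying (6) to a solution attaining $g_i$ gives
$$b_i\big(\pi_i-\mu_R(i)\big)\le2g_i+\sum_ju_j\big(\pi_i-\mu_R(i)-2p_{ij}\big)^+.$$
Add these inequalities and use (5).

(b) Put $\nu_k=\mu_k-\mu_{k+1}\ge 0$ and $\pi_{ik}=\min(\pi_i,\mu_k(i))-\min(\pi_i,\mu_{k+1}(i))$. Since $\pi_i\le\mu_1(i)$,
$$\sum_k\pi_{ik}=\pi_i,\qquad\sum_{k<r}\pi_{ik}=(\pi_i-\mu_r(i))^+,\qquad0\le\pi_{ik}\le\nu_k(i)\le\nu_k(j)+2p_{ij}.$$
Take an optimal solution of layer $k$. Use the last inequality on lanes with $r_j\le k$ and (6) on the others. This gives
$$\sum_ib_i\pi_{ik}\le2N_k(S)+\sum_{j:r_j\le k}d_j\nu_k(j)+\sum_{j:r_j>k}u_j\sum_i(\pi_{ik}-2p_{ij})^+.$$
Now sum over $k$. The function $\omega\mapsto(\omega-2p_{ij})^+$ is superadditive on nonnegative numbers, so by (5) the terms of lane $j$ total at most $M_j$. □

### 4.2. Trial points, sites and hubs

Fix an optimal solution $(x^*,y^*)$ with selected set $S^*$, and a number $Z>0$ with $Z\ge z^*$. Consider the cube with lowest corner $(x^*,y^*)$ and side
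$$\min\Big\{Z\Big/\Big(1+\sum f_i+\sum p_{ij}\Big),\ \min_jd_j/m\Big\}.$$
Its points are nonnegative, cost at most $2Z$, and satisfy $\sum_ix_{ij}\le2d_j$.

Given a *trial point* $(\bar x,\bar y)$, a *cut* is a linear inequality that holds on the cube and fails at the trial point. We shall find, in polynomial time, either a cut or a selection of cost $O(Z)$ for Theorem 1 and $O(R^{10}Z)$ for Theorem 2.

This suffices. The cube has volume at least $2^{-\mathrm{poly}}$ and lies in a ball of radius $2^{\mathrm{poly}}$. Hence the ellipsoid method reaches, in polynomial time, a trial point for which no cut is returned (Grötschel et al., 1988, Theorem 3.2.1). All finite positive values of $f(S)+T(S)$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We therefore try polynomially many powers of two for $Z$, with bounded running time for each, and keep the best feasible output. The smallest $Z$ is chosen small enough to force an output of zero cost if $z^*=0$.

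We may assume that the trial point has the three properties of the cube listed above, since otherwise we have a cut. Table 1 lists the parameters used below.

**Table 1.** Parameters. In the first row, $r$ is the common value of $r_j$.

| Case | $\Lambda$ | $K$ | $\gamma$ | $\theta$ | Layers $L$ | $\Gamma$ | $h$ |
|---|---|---|---|---|---|---|---|
| Common limit, $r\ge4$ | 6 | 960 | 2 | 2 | 1 | $2\lceil3r/4\rceil$ | $\Gamma-R$ |
| Arbitrary limits | $2R$ | $160R^2$ | $9R$ | $4R$ | $R$ | $2R$ | 1 |

Both rows satisfy
$$hL\le\Gamma-R,\qquad\Gamma\le h\Lambda.\tag{7}$$
For the first row, this follows from $R\le5r/4\le5\Gamma/6$.

**Sites.** Let $c_j(x)=\sum_ip_{ij}x_{ij}$ and $\rho_j=K(c_j(\bar x)+Z/n)/d_j$. Scan the lanes by nondecreasing $\rho_j$. If an earlier site lies within $4\rho_j$ of lane $j$, move $j$ there. Otherwise make $j$ a *site*.

Since $\sum_j4d_j\rho_j\le12KZ$, moving the lanes changes the cost of any feasible allocation by at most $12KZ$. From now on we use the moved instance. In it, both $(x^*,y^*)$ and $(\bar x,\bar y)$ cost at most $Z_1=26KZ$.

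Let $\sigma(i)$ be a nearest site to carrier $i$. Distinct sites $v,v'$ are more than $4\max(\rho_v,\rho_{v'})$ apart. Hence $p(i,v)\le\rho_v$ implies $\sigma(i)=v$.

**Hubs.** Section 5 constructs disjoint sets of sites and carriers, called hubs, that cover all sites. A lane belongs to the hub of its site. Each hub $H$ has a central site $c_H$, a length $\ell(H)$, and a linear function $\psi_H(x)$ with nonnegative coefficients. Write $\hat p(H,H')=p(c_H,c_{H'})$, and extend $\hat p$ to carriers and lanes through their hubs. The construction will ensure:

- **(H1)** $\ell(H)\le\hat p(H,H')$ for $H'\ne H$.
- **(H2)** $\hat p(H,H')\le\gamma\,p(i,v)$ for every carrier $i\in H$ and site $v\in H'$.
- **(H3)** $\psi_H(\bar x)\le1/(40\Lambda)$.

Define the local cost and base budget of $H$ by
$$\varphi_H(x,y)=\sum_{i\in H}f_iy_i+3\sum_{(i,j):\ i\in H\text{ or }j\in H}p_{ij}x_{ij},\qquad\beta_H=160\Lambda\big(\varphi_H(\bar x,\bar y)+Z_1/n\big).$$
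Then $\sum_H\beta_H=O(\Lambda Z_1)$. Write $\varphi_H^*$ and $\psi_H^*$ for the values at $(x^*,y^*)$. The budget of *level* $a\in\{0,\dots,\lceil\log_2n\rceil\}$ is $2^a\beta_H$. The top budget exceeds $\varphi_H^*$, because $\varphi_H^*\le3Z_1$.

Call $H$ *regular* if $\varphi_H^*\le\beta_H$ and $\psi_H^*<1$. Whenever we can certify that $H$ is not regular, we have the cut
$$\varphi_H(x,y)/\beta_H+\psi_H(x)\ge1.\tag{8}$$

For the rest of Section 4, assume that there are at least two hubs. For a real vector $w$ indexed by hubs, put
$$\operatorname{tr}(w)=\sup\Big\{\sum_H\nu_Hw_H:\ \nu\ge0,\ |\nu_H-\nu_{H'}|\le\hat p(H,H')\Big\}.$$
We call such $\nu$ *admissible*. The function $\operatorname{tr}$ is monotone and subadditive. By transportation duality, for $B,D\ge0$ the value $\operatorname{tr}(B-D)$ is the least $\hat p$-cost of meeting requirements $B$ from supplies $D$.

### 4.3. Meeting the commitments with a reserve

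Write $x(H,J')=\sum_{i\in H}\sum_{j\in J'}x_{ij}$.

**Lemma 3.** *Let $J_0\subseteq J$, and let $D_H$ be the total demand of the lanes of $J_0$ in $H$. Suppose we are given numbers $B_H\ge B_{H0}\ge B_{H1}\ge\dots\ge0$ such that*
$$x^*(H,J_0)\ge B_H\ \text{ if }H\text{ is regular},\qquad x^*(H,J_0)\ge B_{Ha}\ \text{ if }\varphi_H^*\le2^a\beta_H.\tag{9}$$
*In polynomial time we can find either a cut, or levels $a(H)$ and amounts $0\le e_H\le(B_H-B_{H,a(H)})/\Lambda$ with*
$$\sum_H2^{a(H)}\beta_H+\sum_H\ell(H)e_H+\operatorname{tr}(B-e-D)=O\big((\Lambda+\gamma)Z_1\big).$$

**Proof.** *Step 1: a maximum flow.* Compute a maximum flow $w$ from the lanes of $J_0$ to the hubs. Lane $j$ supplies at most $d_j$, hub $H$ receives at most $B_H$, and $w_{Hj}\le4\bar x(H,\{j\})$. By (H2), its $\hat p$-cost is at most $4\gamma Z_1$.

Start from the hubs that receive less than $B_H$. Move from $H$ to $j$ along unsaturated pairs, and from $j$ to $H$ along pairs with positive flow. Let $\mathcal W$ and $J_1$ be the hubs and lanes reached. By maximality, each lane of $J_1$ sends its entire demand to $\mathcal W$. Every pair between $\mathcal W$ and $J_0\setminus J_1$ is saturated.

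Put $\delta_H=B_H-w(H,J_1)$ for $H\in\mathcal W$, and $\delta_H=0$ otherwise. Then
$$\operatorname{tr}(B-\delta-D)\le4\gamma Z_1,\qquad\delta_H\ge4\bar x(H,J_0\setminus J_1)\quad(H\in\mathcal W).\tag{10}$$

*Step 2: a linear test.* For each $H\in\mathcal W$ and level $a$, create an *offer* $o=(H,a)$ located at $H$. Its size is $s_o=B_{H,a-1}-B_{Ha}$, where $B_{H,-1}=B_H$. Consider the following system in nonnegative variables $t,\zeta,\xi$, with all hubs ranging over $\mathcal W$:
$$\begin{aligned}
&\sum_{H'}t_{HH'}+\sum_o\zeta_{Ho}=\delta_H,&&\sum_Ht_{HH'}\le x(H',J_0\setminus J_1),\\
&\zeta_{Ho}\le\delta_H\xi_o,&&\sum_H\zeta_{Ho}\le s_o\xi_o,\\
&\sum_a2^a\xi_{(H,a)}\le\frac{4\varphi_H(x,y)}{\beta_H}+\psi_H(x),\quad&&\text{the }\hat p\text{-cost of }(t,\zeta)\text{ is at most }5\gamma Z_1 .
\end{aligned}\tag{11}$$

We claim that it is solvable at $(x^*,y^*)$. At a regular hub, set $\xi=0$. At any other hub, let $a^*$ be the least level with $\varphi_H^*\le2^{a^*}\beta_H$. Set $\xi_{(H,a)}=1$ for $a\le a^*$ and $0$ above. The fifth constraint holds: if $a^*=0$ then $\psi_H^*\ge1$, and otherwise $2^{a^*+1}<4\varphi_H^*/\beta_H$.

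Let $U_H=x^*(H,J_0\setminus J_1)+\sum_as_{(H,a)}\xi_{(H,a)}$. By (9), $\delta_H-U_H\le x^*(H,J_1)-w(H,J_1)$. Each lane of $J_1$ sends at least as much to $\mathcal W$ under $w$ as under $x^*$. Hence, for admissible $\nu$,
$$\sum_{H\in\mathcal W}\nu_H(\delta_H-U_H)\le\sum_{H\in\mathcal W}\nu_H\big(x^*(H,J_1)-w(H,J_1)\big)\le\gamma Z_1+4\gamma Z_1 .$$
The last step replaces $\nu_H$ by the value of $\nu$ at the hub of each lane, with error at most the $\hat p$-costs of $x^*$ and $w$.

Thus $\delta$ can be met from $U$ at cost at most $5\gamma Z_1$. Splitting this flow among the terms of $U$ gives $t$ and $\zeta$. The third constraint holds because $\xi$ is binary, and the claim follows.

Increasing $(x,y)$ only relaxes (11), so it is solvable throughout the cube. If it is unsolvable at the trial point, Farkas' lemma gives a cut. Otherwise take a solution there. By (H3) and the definition of $\beta_H$,
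$$\sum_a2^a\xi_{(H,a)}\le1/(20\Lambda).\tag{12}$$

*Step 3: rounding.* Call $H$ *good* if $\delta_H>0$ and $\sum_o\zeta_{Ho}\ge\delta_H/2$. Let $\delta'_H=2\delta_H$ at good hubs and $\delta'_H=0$ elsewhere. By (10) and (11), for admissible $\nu$,
$$\sum_{H\text{ not good}}\nu_H\delta_H\le2\sum_{H,H'}\nu_Ht_{HH'}\le10\gamma Z_1+\tfrac12\sum_H\nu_H\delta_H .$$
Rearranging gives $\operatorname{tr}(\delta-\delta')\le20\gamma Z_1$.

Form a capacitated facility location instance whose clients are the good hubs, with demands $\delta'$. Offer $o=(H,a)$ is a facility of cost $2^a\beta_H$ and capacity $s_o/(5\Lambda)$, attached to $H$ by a pendant edge of length $\ell(H)$.

Open $o$ to the extent $20\Lambda\xi_o\le1$. Scale each good hub's $\zeta$-flow, by a factor of at most 4, so that it meets $\delta'_H$. This fractional solution satisfies the hypotheses of Lemma A in Appendix A. By (12), its opening cost is at most $\sum_H\beta_H$.

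Also by (12), a good hub sends at most $\delta_H/20$ of its $\zeta$-flow to its own offers, which is less than it sends to other hubs. By (H1), the pendant edges therefore at most triple the connection cost. So this cost is $O(\gamma Z_1)$.

Lemma A now gives an integral selection of total cost $O((\Lambda+\gamma)Z_1)$, with loads at most $s_o/\Lambda$. Let $e_H$ be the total load of the offers of $H$. Let $a(H)$ be the highest level opened there, or 0 if there is none. Then $e_H\le(B_H-B_{H,a(H)})/\Lambda$, and the connection cost is at least $\sum_H\ell(H)e_H+\operatorname{tr}(\delta'-e)$. Finally,
$$\operatorname{tr}(B-e-D)\le\operatorname{tr}(B-\delta-D)+\operatorname{tr}(\delta-\delta')+\operatorname{tr}(\delta'-e).\qquad\square$$

### 4.4. Keeping enough carriers

Let $S^-\subseteq S^+$ be sets of carriers lying in hubs. Call the members of $S^+\setminus S^-$ *optional*. Suppose each carrier has a weight $b_{ik}\ge0$ in each of $L$ layers. Let $b^k(S)$ be the vector with entries $\sum_{i\in S\cap H}b_{ik}$.

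**Lemma 4.** *Suppose that $S^+$ meets every hub. Suppose also that, for each $H$, all points of $H$ and at least $\Gamma$ carriers of $S^+$ lie within $\theta\ell(H)$ of $c_H$. In polynomial time we can find $S$ with $S^-\subseteq S\subseteq S^+$ such that:*

(a) *every site of a hub $H$ has $R$ carriers of $S$ within $12\theta\ell(H)$;*

(b) *in every layer $k$, if $b^k(S^+)\le B$ and $0\le e\le(B-b^k(S^-))/\Lambda$, then*
$$\operatorname{tr}\big(b^k(S)-B+e\big)\le9\gamma\theta\sum_H\ell(H)e_H .$$

**Proof.** For $i\in S^+$, let $\lambda_i$ be the least radius around $i$ that contains $\Gamma$ carriers of $S^+$. If $i\in H$, then $\lambda_i\le2\theta\ell(H)$.

Scan $S^+$ by nondecreasing $\lambda_i$. Make $i$ a *leader* unless an earlier leader lies within $4\lambda_i$. The *group* of a leader consists of its $\Gamma$ nearest carriers in $S^+$. The groups are disjoint, and each $i\in S^+$ has an entire group within $5\lambda_i$.

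If $i$ belongs to the group of leader $i_0$, then $\lambda_{i_0}\le2\lambda_i$. Otherwise $i$ was scanned first, and an earlier leader lies within $4\lambda_i+\lambda_{i_0}<3\lambda_{i_0}$ of $i_0$, which is impossible. So if $i\in H$, its whole group lies within $4\lambda_i+\theta\ell(H)\le9\theta\ell(H)$ of $c_H$. By (H2), the group lies within $\hat p$-distance $9\gamma\theta\ell(H)$ of $H$.

Drop all optional carriers outside the groups. In each group and for each layer, drop the $h$ optional members of largest weight, or all of them if there are fewer. Let $S$ be what remains. By (7), each group keeps at least $R$ members, which gives (a). Also by (7), in each layer the dropped members of a group carry at least a $1/\Lambda$ fraction of its optional weight.

For (b), give each optional $i\in H$ the amount $e_i=e_Hb_{ik}/(B-b^k(S^-))_H$, with $0/0=0$. Then $e_i\le b_{ik}/\Lambda$ and
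$$0\le e_H-\sum_{i\in H\text{ optional}}e_i\le\big(B-b^k(S^+)\big)_H .$$
Hence
$$\big(b^k(S)-B+e\big)_H\le\sum_{i\in H\text{ optional}}e_i-\sum_{i\in H\text{ dropped}}b_{ik}.$$
Outside the groups, meet $e_i$ from $b_{ik}$ at no cost. Within a group, the dropped weight suffices to meet all the $e_i$, at cost at most $9\gamma\theta\ell(H)$ per unit for $i\in H$. □

**Algorithm 1.** Processing a trial point

1. Move the lanes to sites, and construct the hubs.
2. Compute local selections for every hub and level (Section 5). If a required base selection does not exist, return the cut (8).
3. Apply Lemma 3 in each layer. If it finds a cut, return the cut.
4. Give each hub its highest level over the layers, and form $S^-\subseteq S^+$.
5. Obtain $S$ from Lemma 4, and return an optimal allocation for $S$.

## 5. Performance analysis

### 5.1. A common quantity limit

Let $r_j=r$ for all $j$. If $r<4$, Theorem 2 already gives an absolute constant. So assume $r\ge4$, and put $n_0=\lceil3r/4\rceil\le r$.

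**Hubs.** Each site $v$ is the center of its own hub $H$. Let $\ell(H)$ be the distance from $v$ to the nearest other site, or $\infty$ if there is none. The carriers of $H$ are those with $\sigma(i)=v$ and $p(i,v)\le\ell(H)$. Every other carrier is at distance at least $\ell(H)/2$ from $v$. Put $\psi_H(x)=4c_v(x)/(d_v\rho_v)$.

Property (H1) is immediate. Property (H2) follows from $p(\sigma(i),v')\le2p(i,v')$, and (H3) from $\psi_H(\bar x)\le4/K$.

If $S^*$ has fewer than $n_0$ carriers within $\rho_v$ of $v$, then more than a quarter of lane $v$ travels farther than $\rho_v$, so $\psi_H^*\ge1$. A regular hub therefore has $|S^*\cap H|\ge n_0$.

**Local selections.** For a set $A$ of carriers of $H$, let $\kappa(A)$ be $\sum_{i\in A}(f_i+g_i)$ plus the least cost of serving the lanes of $H$ by $A$ and by an unlimited dummy carrier of price $\ell(H)$. Commitments are ignored in this service problem. Redirecting to the dummy all freight that leaves $H$ shows that $\kappa(S^*\cap H)\le\varphi_H^*$.

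List $A$ as $i_1,i_2,\dots$ by distance from $v$, and let $U=\sum_{j\in H}u_j$. Then
$$\kappa(A)=\sum_t\Big(f_{i_t}+g_{i_t}+U\min\{1,(r-t+1)^+\}\,p(i_t,v)\Big)+U\ell(H)(r-|A|)^+,\tag{13}$$
with $\infty\cdot0=0$.

Given a budget $\beta$, round each of these at most $m+1$ terms down to a multiple of $\beta/(m+1)$. For each size, find a set of least total commitment $b(A)$ among those with rounded total at most $\beta$. Dynamic programming over the sorted carriers, the size and the rounded total does this in polynomial time. Each returned set has $\kappa\le2\beta$. Its commitment is at most that of any equally large set with $\kappa\le\beta$.

If there is only one hub, use $\beta=3Z_1$ and select the returned set $A$ of least commitment. Since $b(A)\le b(S^*)\le\sum_jd_j$, we have $N_R(A)\le\sum_{i\in A}g_i$. Lemmas 1 and 2(a) give cost $O(Z)$.

Otherwise, let $A_H$ have least commitment among the returned sets of size at least $n_0$ for budget $\beta_H$. If there is no such set, $H$ is not regular and (8) is a cut. Let $A_{Ha}$ have least commitment among all sets returned at levels up to $a$. The numbers $B_H=b(A_H)$ and $B_{Ha}=b(A_{Ha})$ satisfy (9) with $J_0=J$, so we apply Lemma 3.

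Let $A=A_{H,a(H)}$. If $|A|\ge n_0$, put $S^-\cap H=S^+\cap H=A$. Otherwise, take the union of $A$ with the $n_0$ members of $A_H$ nearest to $v$, and sort it by commitment. Let $S^-\cap H$ be its first $|A|$ members and $S^+\cap H$ its first $n_0$ members. In both cases,
$$b(S^+\cap H)\le B_H,\qquad b(S^-\cap H)\le B_{H,a(H)}.$$
By (13) and $n_0\le r$, every set between $S^-\cap H$ and $S^+\cap H$ has
$$\kappa\le\kappa(A)+\kappa(A_H)\le4\cdot2^{a(H)}\beta_H .$$

**Cost.** The hub $H'$ nearest to $H$ has $\ell(H')\le\ell(H)$. Together, $H$ and $H'$ contain at least $2n_0=\Gamma$ carriers of $S^+$, all within $2\ell(H)$ of $c_H$. Apply Lemma 4 with the single weight $b_i$ to obtain $S$.

By Lemma 4(a), the freight of the dummy can be placed on the unused shares of $R$ carriers within $24\ell(H)$. Hence
$$f(S)+\sum_{i\in S}g_i+C(S)\le24\sum_H\kappa(S\cap H)=O(Z).$$
By Lemmas 3 and 4(b), the commitments of $S$ can be met from the supplies $D$ at $\hat p$-cost $O(Z)$. Delivering them from the sites to the carriers adds $\sum_{i\in S}b_i\,p(i,\sigma(i))\le\sum_{i\in S}g_i$. Thus $N_R(S)=O(Z)$.

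Lemmas 1 and 2(a) now give $f(S)+T(S)=O(Z)$, which proves Theorem 1. □

### 5.2. Lane-dependent quantity limits

We first make all $r_j$ integers, before running the procedure of Section 4.2. If $r_j=k+\varepsilon$ with $k$ an integer and $0<\varepsilon<1$, replace lane $j$ by two lanes at the same point, with parameters
$$(u,r)=(\varepsilon u_j,\,k+1)\qquad\text{and}\qquad(u,r)=((1-\varepsilon)u_j,\,k).$$
Allocations of the two lanes sum to an allocation of $j$. Conversely, an extreme allocation of $j$ has $k$ entries $u_j$ and one entry $\varepsilon u_j$, and so splits into such a pair. By convexity, every allocation splits. The instance is therefore equivalent, and $R$ is unchanged.

**Hubs.** Form a graph that joins every two sites and joins each carrier $i$ to $\sigma(i)$, with lengths given by $p$. A *cluster* is a single vertex, or a component of the subgraph of edges of length at most $t$ for some $t\ge0$. The clusters form a tree under inclusion. Let $\ell(Q)$ be the least $t$ at which $Q$ is properly contained in a component, with $\ell=\infty$ at the root.

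The hubs are the maximal clusters with at least one and fewer than $2R$ sites. Let $n_H$ be the number of sites of $H$, and let $c_H$ be any of them. Put $\psi_H(x)=\sum_{v\in H}c_v(x)/(d_v\rho_v)$, summed over sites. We use two facts.

- **(F1)** If exactly one of a carrier $i$ and a site $v$ lies in a cluster $Q$, then $p(i,v)\ge\ell(Q)/2$. This holds because the path $i,\sigma(i),v$ has edges of length at most $2p(i,v)$.
- **(F2)** A hub $H$ has diameter at most $2R\ell(H)$, and the parent of a cluster $Q\subsetneq H$ has diameter at most $2R\ell(Q)$. This holds because carriers are leaves, so simple paths in a hub have at most $2R$ edges.

Property (H1) follows from the definition of $\ell$. For $i\in H$ and $v\in H'\ne H$, the two facts give $\hat p(H,H')\le(1+8R)p(i,v)$, which implies (H2). Finally, $\psi_H(\bar x)\le2R/K$ gives (H3).

A carrier within $\rho_v$ of a site $v$ lies in a cluster whose only site is $v$, and hence in the hub of $v$. So a regular hub has $|S^*\cap H|\ge n_H$.

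**Local selections.** For a cluster $Q$ and a set $A$ of carriers, define
$$\operatorname{short}_Q(A)=\sum_{j\in Q}u_j\big(r_j-|A\cap Q|\big)^+,$$
$$\operatorname{def}_Q(A)=\max_{X\subseteq A\cap Q}\Big(b(X)-\sum_{j\in Q}u_j\min(r_j,|X|)\Big).$$
The first quantity is freight that must leave $Q$. By the max-flow min-cut theorem, the second is the commitment left unmet by a maximum partial allocation inside $Q$.

A set $A$ of carriers of $Q$ is *$\beta$-cheap in $Q$* if $f_i\le\beta$ for all $i\in A$, and every cluster $Q'\subseteq Q$ satisfies
$$\ell(Q')\operatorname{short}_{Q'}(A)\le\beta,\qquad\ell(Q')\operatorname{def}_{Q'}(A)\le\beta,$$
again with $\infty\cdot0=0$. By (F1), $S^*\cap H$ is $\varphi_H^*$-cheap in $H$. Any set between two nested $\beta$-cheap sets is also $\beta$-cheap.

Write $A\preceq A'$ if there is an injection from $A$ to $A'$ that never decreases the commitment.

**Lemma 5.** *In polynomial time we can either find that $Q$ has no $\beta$-cheap set, or compute a chain of $\beta$-cheap sets with two properties. Successive sets add one carrier at a time, in nondecreasing order of commitment. For every $\beta$-cheap set $A'$, the chain contains a set $A\preceq A'$ of the same size.*

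**Proof.** We use induction on the cluster tree, and first build a candidate chain. For a single site it consists of $\emptyset$. For a single carrier $i$ it is $\emptyset\subset\{i\}$, with $\{i\}$ omitted if $f_i>\beta$.

For a larger cluster, there is no cheap set if some child has none. Otherwise, start with the union of the first sets of the children's chains. Add the children's increments in nondecreasing order of commitment, respecting each child's order in ties. Every candidate is then cheap in every child.

Let $A'$ be cheap in $Q$. Replace its part in each child by the equally large member of that child's chain. The result is $\preceq A'$, and it consists of the starting set and some increments. The candidate $A$ of the same size uses the smallest increments, so $A\preceq A'$.

Finally, delete the candidates that violate one of the two conditions for $Q$ itself. The quantity $\operatorname{short}_Q$ depends only on size and is nonincreasing, so it removes an initial segment of the chain. The quantity $\operatorname{def}_Q$ is monotone under $\preceq$, so it removes a final segment. For the same reasons, the candidate $A$ above survives. □

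For a hub $H$, let $A_H^-(\beta)$ be the first set of its chain. Let $A_H^+(\beta)$ be the first set with at least $n_H$ members. Then $A_H^-(\beta)\preceq A'$ for every $\beta$-cheap $A'$, and $A_H^+(\beta)\preceq A'$ if also $|A'|\ge n_H$. In particular,
$$A_H^\pm(\beta')\preceq A_H^\pm(\beta)\qquad\text{for }\beta'\ge\beta.\tag{14}$$
If $A_H^+(\beta_H)$ does not exist, then $H$ is not regular and (8) is a cut.

Both sets have at most $Rn_H<2R^2$ members. To see this, note that removing any carrier from $A_H^-(\beta)$ violates a condition on $\operatorname{short}$. So each carrier lies in a cluster that contains a site and at most $R$ members of the set. The maximal such clusters are disjoint, and so number at most $n_H$. Also $|A_H^+|\le\max(|A_H^-|,n_H)$.

Let $\hat G$ and $\hat N_k$ denote $G$ and $N_k$ under the prices $\hat p$.

**Lemma 6.** *Let $S$ lie in the hubs, and let each $S\cap H$ be $\beta'_H$-cheap with at most $2R^2$ members. If there are several hubs, suppose also that $S$ satisfies Lemma 4(a). Then*
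$$f(S)+C(S)+G(S)=O\Big(R^4\sum_H\beta'_H+R^2\hat G(S)\Big).$$

**Proof.** Clearly $f(S)\le2R^2\sum_H\beta'_H$.

*Bounding $C(S)$.* For a site $v$ and $k\le R$, let $\omega_{vk}$ be the sum of $u_j$ over the lanes at $v$ with $r_j\ge k$. Then $C(S)$ is the sum of $\omega_{vk}$ times the distance from $v$ to its $k$th nearest carrier in $S$.

Let $Q$ be the largest cluster with $v\in Q\subseteq H$ and $|S\cap Q|<k$. Since $\omega_{vk}\le\operatorname{short}_Q(S)$, we have $\omega_{vk}\ell(Q)\le\beta'_H$. If $\ell(Q)=\infty$, then $\omega_{vk}=0$. Otherwise the distance is $O(R\ell(Q))$, by (F2) if $Q\ne H$ and by Lemma 4(a) if $Q=H$. Summing over $v$ and $k$ gives $C(S)=O(R^3\sum_H\beta'_H)$.

*Short augmenting paths.* Consider a partial allocation inside a set of diameter $\Delta$, possibly with reduced bounds $b_i$ and $d_j$. Take a shortest augmenting path $i_0,j_1,i_1,\dots,i_{t-1},j_t$ from a carrier with unmet commitment to a lane with unused demand. By minimality, the pairs joining $j_t$ to $i_0,\dots,i_{t-2}$ are saturated. Hence $t-1<r_{j_t}\le R$.

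So the path increases the allocation on at most $R$ pairs. Augmenting along shortest paths therefore reaches a maximum partial allocation at a cost of at most $R\Delta$ per added unit.

*Inside a hub.* Build a maximum partial allocation in each cluster of $H$, from the leaves upward, by augmenting the union of the children's allocations. Call a child *occupied* if it contains a site or a member of $S$. Augmentation occurs only at clusters with at least two occupied children. Such clusters have at most $2(|S\cap H|+n_H)=O(R^2)$ occupied children in total.

A child $Q$ accounts for at most $\operatorname{def}_Q(S)$ added units. By (F2), each costs at most $2R^2\ell(Q)$. The resulting allocation $x^H$ therefore costs $O(R^4\beta'_H)$. With only one hub, $\operatorname{def}_H(S)=0$ and we are done.

*Between hubs.* Take $\hat x$ attaining $\hat G(S)$, and keep its flow between different hubs. By (H1) and (F2), this flow has true cost at most $5R\hat G(S)$. Let $V_H$ be the volume that it carries into or out of $H$. Then $\sum_H\ell(H)V_H\le2\hat G(S)$.

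Reduce the commitments and demands in $H$ by the kept flow. The internal part of $\hat x$ shows that the reduced commitments can be met, and $x^H$ has at least as much volume as that part. Trimming $x^H$ to the reduced bounds removes at most $V_H$ units. So adding at most $V_H$ units completes it, at cost at most $2R^2\ell(H)V_H$. Summing over the hubs proves the lemma. □

**Completing the proof of Theorem 2.** If there is only one hub, select $A_H^-(3Z_1)$ and apply Lemmas 6 and 1. So assume there are several.

Let $\tau_{Hk}(\beta)$ be the largest volume that a single carrier of $H$ can collect from the lanes with $r_j>k$, taking at most $u_j$ from each, at $\hat p$-cost at most $\gamma\beta$. It is computed greedily. For layer $k$, put $J_0=\{j:r_j\le k\}$ and
$$B_H^k=\sum_{i\in A_H^+(\beta_H)}\big(b_i-\tau_{Hk}(\beta_H)\big)^+,\qquad B_{Ha}^k=\sum_{i\in A_H^-(2^a\beta_H)}\big(b_i-\tau_{Hk}(2^a\beta_H)\big)^+.$$
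By (14), these numbers are ordered as Lemma 3 requires.

If $\varphi_H^*\le\beta$, then by (H2) each $i\in S^*\cap H$ receives at most $\tau_{Hk}(\beta)$ from lanes outside $J_0$. It therefore receives at least $(b_i-\tau_{Hk}(\beta))^+$ from $J_0$. The domination properties of $A_H^\pm$ now give (9).

Apply Lemma 3 in each layer, with supplies $D^k$, to obtain levels $a_k(H)$ and amounts $e^k$. Since $Z_1=O(R^2Z)$, each application has the bound $O(R^3Z)$. Put
$$\beta'_H=\max_k2^{a_k(H)}\beta_H,\qquad S^\pm=\bigcup_HA_H^\pm(\beta'_H),\qquad b_{ik}=\big(b_i-\tau_{Hk}(\beta'_H)\big)^+\quad(i\in H).$$
Then $\sum_H\beta'_H=O(R^4Z)$. By (14), every layer satisfies
$$b^k(S^+)\le B^k,\qquad e^k\le\big(B^k-b^k(S^-)\big)/\Lambda .$$

We check the remaining hypothesis of Lemma 4. The parent of $H$ has at least $2R$ sites, connected by edges of length at most $\ell(H)$. So $2R$ of them lie within $2R\ell(H)$ of $c_H$. Their hubs are proper subsets of that parent, and hence have diameter at most $2R\ell(H)$. Each hub has at least as many carriers of $S^+$ as it has sites. Thus $2R$ carriers of $S^+$ lie within $4R\ell(H)$ of $c_H$.

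Let $S$ be the set given by Lemma 4. Together with Lemma 3, it satisfies $\operatorname{tr}(b^k(S)-D^k)=O(R^5Z)$. This supplies the amounts $b_{ik}$ from the lanes with $r_j\le k$. Each $i\in S\cap H$ collects the remaining $b_i-b_{ik}$ from the other lanes at cost at most $\gamma\beta'_H$. Hence
$$\hat N_k(S)\le O(R^5Z)+2R^2\gamma\sum_H\beta'_H=O(R^7Z).$$

Lemma 2(b) gives $\hat G(S)=O(R^8Z)$. Each $S\cap H$ lies between two $\beta'_H$-cheap sets, so Lemmas 6 and 1 give $f(S)+T(S)=O(R^{10}Z)$. In particular, $S$ is feasible. This proves Theorem 2. □

## 6. Conclusions

Under metric prices, minimum quantity commitments and carrier quantity limits can be satisfied exactly at a cost within a constant factor of the optimum. This holds when the lanes share one limit, and when the number of carriers that a lane needs is bounded. The constants are large and have not been optimized, so the algorithms establish approximability and are not meant to replace practical heuristics.

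Two questions remain. The first is whether the dependence on $R$ can be made logarithmic or removed. By Theorem 3, removing it is at least as hard as approximating capacitated $k$-median within a constant. The second is whether alliance limits can be added when $R$ is bounded. Our argument compares carriers by the size of their commitments, and that comparison fails across alliances.

## Appendix A. Rounding with relaxed capacities

Abrams et al. (2002) proved the following with 2 in place of 5. We include a short proof of the weaker form.

**Lemma A.** *In a metric space, let clients $v$ have demands $\delta_v>0$, and let facilities $o$ have costs $f_o$ and capacities $s_o$. Suppose*
$$0\le y_o\le1,\qquad0\le x_{vo}\le\delta_vy_o,\qquad\sum_ox_{vo}=\delta_v,\qquad\sum_vx_{vo}\le s_oy_o,$$
*and let $V=\sum f_oy_o+\sum p_{vo}x_{vo}$. In polynomial time we can open a set of facilities and assign all demand, splittably, with loads at most $5s_o$ and total cost $O(V)$.*

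**Proof.** Let $x_o=\sum_vx_{vo}$, and discard the facilities with $x_o=0$. Put
$$a_{vo}=x_{vo}/y_o\le\delta_v,\qquad F_o=f_o+\sum_vp_{vo}a_{vo},\qquad\pi_v=\frac1{\delta_v}\sum_o\frac{x_{vo}}{x_o}\,y_oF_o .$$
Then $\sum_v\pi_v\delta_v\le V$.

Initially all clients are *active* and all facilities are *live*. When $o$ is opened, it stops being live and credits $a_{vo}$ to every active $v$. After each opening, apply the following rules one at a time until none applies.

- An active client with credit at least $\delta_v/4$ becomes *done*.
- A live facility becomes *dead* if less than $x_o/10$ of its flow comes from active clients.
- An active client becomes *deferred* if at least half of its flow goes to dead facilities.

Since $x_{vo}\le a_{vo}$, every active client sends more than $\delta_v/4$ to live facilities. Hence
$$\sum_{o\text{ live}}y_oF_o\le10\sum_{v\text{ active}}\pi_v\delta_v\le40\sum_{o\text{ live}}y_o\sum_{v\text{ active}}\pi_va_{vo}.$$
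While some client is active, we can therefore open a live facility with $F_o\le40\sum_{v\text{ active}}\pi_va_{vo}$. No client's credit exceeds $5\delta_v/4$, so the opened facilities have $\sum F_o\le50V$.

Let $\nu\ge0$ be 1-Lipschitz. The credits give
$$\sum_{v\text{ done}}\nu_v\delta_v\le4\sum_{o\text{ open}}\nu_os_o+200V.$$
The clients deferred after a facility $o$ died send it less than $x_o/10$ in total. Hence
$$\sum_{v\text{ deferred}}\nu_v\delta_v\le2V+\tfrac15\sum_o\nu_ox_o\le\tfrac{11}5V+\tfrac15\sum_v\nu_v\delta_v .$$
Together these give $\sum_v\nu_v\delta_v-5\sum_{o\text{ open}}\nu_os_o\le253V$. By transportation duality, the required assignment exists at cost at most $253V$. □

## Appendix B. Proof of Theorem 3

Take a feasible capacitated $k$-median instance with $N$ clients and $F\ge k$ facilities. Let the capacities $U_a$ and the distances be integers, with all distances at most $\Delta$, and let OPT be the optimum. Choose $\varepsilon>0$ with $(\rho+1)(N+\Delta+1)\varepsilon<1$, and $M$ with $M\varepsilon>\rho(N\Delta+1)$. Move each client to the end of its own pendant edge of length $\varepsilon$. Create:

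- at each facility $a$, a lane with demand $U_a$ and $q=1$, and two carriers with commitments $0$ and $U_a$;
- at each client, a lane with demand $M$ and $q=1$, and a carrier with commitment $M+1$;
- at an arbitrary facility, one extra lane with demand $\varepsilon$ and $q=1/(2F+N-k)$.

The extra lane allows at most $k$ carriers to be unselected.

Given an optimal set of $k$ facilities, omit the second carrier at each of them. The released freight supplies one unit to each client's carrier. Hence $z^*\le\mathrm{OPT}+(N+\Delta+1)\varepsilon$.

A $\rho$-approximate solution then has cost $V<M\varepsilon$, so it selects every client's carrier. Let $X$ be the set of facilities whose second carrier is unselected, so that $|X|\le k$. Each client has net inflow at least 1. Apart from the extra lane, only facilities $a\in X$ can have positive net outflow, and it is at most $U_a$.

Shortcutting the flow assigns at least $N-\varepsilon$ units of client demand to $X$, within the capacities and at cost at most $V$. Since the capacities are integers, their total over $X$ is at least $N$. So the assignment can be completed at extra cost at most $\varepsilon\Delta$. Flow integrality gives a solution whose cost is an integer below $\rho\,\mathrm{OPT}+1$, and hence at most $(\rho+1)\mathrm{OPT}$. □

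## Appendix C. Proof of Theorem 4

We reduce from deciding whether a graph with edge set $E$ has a vertex cover of size at most $k$. Create a root carrier with commitment 0, and one carrier with commitment 1 for each vertex.

Each edge becomes a lane with demand $1/(2|E|)$ and $q=1/2$. Its price is $1$ for the root, $1+2\alpha$ for its endpoints, and $2+2\alpha$ for other vertices. A filler lane has demand $k$, $q=1$, and price $1+2\alpha$ for all carriers. Every indirect path from a lane to a carrier has length at least $3+2\alpha$, so shortest paths extend these prices to a metric. Finally, place a lane with demand $M$ and $q=1$ at the root.

Given a cover of size at most $k$, select it together with the root. Split each edge lane equally between the root and a selected endpoint, and meet the commitments from the filler lane. This satisfies (4) and costs at most $(k+1)(1+2\alpha)$.

Conversely, a solution of cost below $M$ selects the root. Constraint (4) then keeps the last lane entirely at the root. The remaining demand $k+1/2$ supports at most $k$ vertex carriers. An edge lane with no selected endpoint would pay at least $3/2+\alpha$ per unit, which violates (4). So the selected vertices form a cover.

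With $M>\rho(k+1)(1+2\alpha)$, a $\rho$-approximation therefore decides the vertex cover problem. □
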